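\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}

\title{Exact Evaluation of the Mean Cycle Time in\\ Exponential Tandem Queues with Blocking Is \#P-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how hard it is to evaluate the mean cycle time, or the throughput,
of a saturated tandem line of exponential servers with finite buffers. The input
is a list of integer service rates and the number of binary digits required, all
written in unary. We prove that for every fixed buffer capacity, including zero,
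and under either manufacturing or communication blocking, this problem is
equivalent to computing the permanent under polynomial-time Turing reductions. In
particular, the stationary current of the open totally asymmetric exclusion
process with site-dependent rates is \#P-hard to evaluate. The same method shows
that the mean sojourn time in exponential tandem queues with infinite buffers is
\#P-hard to evaluate when the interarrival times are two-phase Erlang.
\end{abstract}

\section{Introduction}

We study a line of $M$ single-server queues separated by finite buffers. Service
times are independent and exponential, with a rate that depends on the server,
and the first server never runs out of customers. The quantity of interest is the
mean cycle time $\gamma$, the long-run average time between departures. Its
reciprocal is the throughput.

Krivulin and Nevzorov \cite{KN} proved that, with infinite buffers and finite
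variances, $\gamma$ is the largest of the mean interarrival and service times.
They also found $\gamma$ for two servers with no buffer between them. In the
saturated case it is $\E\max(\tau_1,\tau_2)$ under manufacturing blocking and
$\E\tau_1+\E\tau_2$ under communication blocking, where $\tau_1,\tau_2$ are the
service times. Some other small networks are solved in \cite{Kri}.

The search for such formulas for longer lines goes back to Hunt \cite{Hunt}. The
underlying Markov chain has exponentially many states, and practice relies on
approximations \cite{DG}. With zero buffers and communication blocking, the line
is the open totally asymmetric simple exclusion process (TASEP). This process is
solved when all interior rates are equal \cite{DEHP}. Its solution for
site-dependent rates is a long-standing problem; see \cite{SRC}, where the first
terms of a power series for the current are found.

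Hardness results are known for the completion time of project networks and
workflow nets \cite{Hag,MEO}, for Lyapunov exponents of general max-plus systems
\cite{BGT}, and for the control of multiclass networks \cite{PT}. Those reductions
use the freedom to choose a network or a set of matrices. An exponential line
offers only one number per server.

In this paper we show that this is enough. Fix any buffer capacity and either
blocking rule. Computing $\ell$ digits of $\gamma$ is then \#P-hard, even when the
rates are integers and both they and $\ell$ are written in unary. Conversely, a
\#P oracle solves this problem in polynomial time. Thus no formula for general
lines can be evaluated in polynomial time unless the permanent can. We also prove
\#P-hardness of the mean sojourn time for exponential servers with infinite
buffers and two-phase Erlang arrivals.

Our approach is to make the first two and the last two servers slow, and to expand
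the throughput in their speed. The coefficients are rational functions of the
other rates. Interpolation continues them to negative rates, where they have poles
at vanishing subset sums. We compute the leading part of one such pole and show
that it counts perfect matchings. Light traffic expansions of this kind are
standard \cite{RS,SRC}, and the use of interpolation in counting reductions goes
back to Valiant \cite{Val2}. Other borrowed ideas are credited where they are
used.

Section~\ref{s2} describes the model, and Section~\ref{s3} collects preliminary
results. The pole is computed in Section~\ref{s4}. Section~\ref{s5} contains the
main theorem, Section~\ref{s6} treats infinite buffers, and Section~\ref{s7}
discusses the scope of the results.

\section{Tandem Queues with Finite Buffers}\label{s2}

Let $\tau_{ik}$ be the service time of customer $k$ at server $i$, exponential with
rate $\lambda_i$, and let $D_i(k)$ be the corresponding departure epoch. Suppose
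that there are $c_i-1\ge0$ waiting places between servers $i$ and $i+1$. We call
$c_i$ the \emph{capacity} of this link. Communication and manufacturing blocking
are described, respectively, by
\begin{align}
D_i(k)&=\max\bigl(D_{i-1}(k),D_i(k-1),D_{i+1}(k-c_i)\bigr)+\tau_{ik},\label{com}\\
D_i(k)&=\max\bigl(\max(D_{i-1}(k),D_i(k-1))+\tau_{ik},\,D_{i+1}(k-c_i)\bigr),\label{man}
\end{align}
with $D_i(k)=0$ if $k\le0$ or $i\notin\{1,\dots,M\}$. The mean cycle time is
$\gamma=\lim_kD_M(k)/k$, a limit which holds almost surely and in mean. The
throughput is $J=1/\gamma$.

The two rules have a common Markov description. Put $\beta=0$ for (\ref{com}) and
$\beta=1$ for (\ref{man}), and let
$$
c_{ij}=c_i+\dots+c_{j-1}+\beta\quad(i<j),\qquad c_{ij}=0\quad(i\ge j).
$$
These numbers satisfy the triangle inequality. Call $x\in\mathbb Z^M$
\emph{feasible} if $x_i-x_j\le c_{ij}$ for all $i,j$. Call server $i$ \emph{active}
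at $x$ if $x+e_i$ is feasible.

If $x$ counts the completed services, the active servers are exactly those at work.
For (\ref{com}) this is immediate. For (\ref{man}), let $C_i(k)$ be the completion
epochs. Iteration gives $D_i(k)=\max_{j\ge i}C_j(k-c_i-\dots-c_{j-1})$, and service
$k$ at server $i$ starts at $\max(C_{i-1}(k),D_i(k-1))$, which proves the claim.
Thus $x$, taken modulo $(1,\dots,1)$, is a finite Markov chain. In it the map $T_i$,
which adds $e_i$ if $i$ is active and does nothing otherwise, is applied at rate
$\lambda_i$.

We shall divide the servers into \emph{slow} and \emph{fast} ones, the first and
last being slow. A \emph{rest state} is one in which no fast server is active. The
\emph{contracted line} is obtained by deleting the fast servers and adding up the
capacities of the links that merge.

\begin{lemma}\label{l1}
(a) If $x\le x'$ are distinct and feasible, some server $i$ with $x_i<x_i'$ is active
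at $x$. In particular, the chain is irreducible.

(b) Each $T_i$ preserves the coordinatewise order.

(c) The rest states correspond one-to-one to the states of the contracted line, by
\begin{equation}\label{rest}
x_i=\min_{s\ \mathrm{slow}}(x_s+c_{is}).
\end{equation}
Corresponding states have the same active slow servers.
\end{lemma}

\begin{proof}
If (a) fails, each $i$ with $x_i<x_i'$ has some $j\ne i$ with $x_i-x_j=c_{ij}$, and
then $x_j<x_j'$. This produces a cycle along which the $c_{ij}$ sum to zero, which is
impossible. For (b), if $x\le x'$, $x_i=x_i'$ and $i$ is active at $x$, then $i$ is
active at $x'$.

By the triangle inequality, (\ref{rest}) is the largest feasible vector with the
given slow coordinates. By (a) it is the only rest state with these coordinates. If
$s$ is active in the contracted line, apply (a) to the rest states before and after
its move. The active server so obtained cannot be fast, so it is $s$. The converse is
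clear.
\end{proof}

\section{Preliminary Results}\label{s3}

We use Valiant's theorem \cite{Val1} that counting the perfect matchings of a
bipartite graph, that is, computing the permanent of a 0--1 matrix, is \#P-complete.

\subsection*{An expansion of the throughput}

Suppose that server $M-1$ is also slow. Give the slow servers rates $\eps p_s$, where
$p_s>0$ and $\sum p_s=1$. The generator is $F+\eps(S-I)$, where $F$ is the generator of
the fast moves and $S=\sum p_sT_s$. The \emph{exit rate} of a state is the total rate
of its active fast servers. By Lemma~\ref{l1}, $\Pi=\lim_{t\to\infty}e^{tF}$ is a 0--1
matrix that does not depend on the rates. Put $G=\int_0^\infty(e^{tF}-\Pi)\,dt$ and
\begin{equation}\label{R}
R=\int_0^\infty\eps e^{-\eps t}(e^{tF}-\Pi)\,dt
=\eps(\eps I-F)^{-1}-\Pi=\eps G(I+\eps G)^{-1}.
\end{equation}
Each entry of $G$ is a signed sum, over paths of fast moves, of products of jump
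probabilities and one mean holding time. Its denominator is therefore a product of
exit rates.

On the rest states, $W=S\Pi$ is the uniformized chain of the contracted line. Let
$v_0$ be its stationary law. Define $Zg(x)$ as the expected sum of $g-v_0g$ along this
chain, started at $x$, before it hits the empty state. Then $(I-W)Z=I-\mathbf 1v_0$.
Finally, let $f=p_M1\{x_{M-1}>x_M\}$.

\begin{lemma}\label{l2}
For small $\eps$, the function $\phi(\eps)=J/\eps$ is given by
\begin{equation}\label{exp}
\phi(\eps)=v_0(I-\Delta Z)^{-1}f,\qquad\Delta=\sum_{l\ge1}(SR)^lS\Pi,
\end{equation}
with $\Delta$ restricted to the rest states. In particular, if the slow rates are
fixed and all fast rates equal $\Lambda\to\infty$, then $J$ tends to the throughput of
the contracted line.
\end{lemma}

\begin{proof}
Let $\pi$ be the stationary law and $v=\pi\Pi$. Multiplying $\pi(F+\eps(S-I))=0$ by
$\Pi$ and by $G$ gives
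\begin{equation}\label{pi}
v=\pi S\Pi,\qquad\pi=v+\eps\pi(S-I)G.
\end{equation}
Since $vG=0$, the second equation reads $\pi=v+\pi SR$. Hence
$\pi=v\sum_{l\ge0}(SR)^l$ and $v(I-W)=v\Delta$. Multiplication by $Z$ yields
$v-v_0=v\Delta Z$. Fast moves do not change $f$, so $J=\eps\pi f=\eps vf$. The last
assertion follows by rescaling time, since $\Delta=O(\eps)$.
\end{proof}

We write $\phi_k$ and $\Delta_k$ for the coefficients of $\eps^k$.

\subsection*{A determinant for infinite buffers}

The next formula is of the type found by Sch\"utz \cite{Sch}, and developed for queues
in series in \cite{Joh,DW}. We include a proof of the version that we need.

\begin{lemma}\label{l3}
Let $n$ customers arrive at times $s_1\le\dots\le s_n$ at an empty series of
exponential servers with infinite buffers. Let $g_0(t)$, $t\ge0$, be the distribution
function of one customer's total service time. Let $g_d$ be its $d$th derivative for
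$d>0$, and its $|d|$-fold integral from $0$ for $d<0$. If $s_n\le t_1\le\dots\le t_n$,
the probability that customer $k$ leaves by time $t_k$ for every $k$ is
$$
\Phi=\det\bigl[g_{k-j}(t_k-s_j)\bigr]_{j,k=1}^n.
$$
\end{lemma}

\begin{proof}
Define $g_d(i,t)$ in the same way from the service times at servers $i,i+1,\dots$.
Beyond the last server, $g_0=1$. At each server, the backward equation and its
derivatives and integrals give
$\lambda_i(g_d(i+1,t)-g_d(i,t))=g_{d+1}(i,t)$. Let $i_j(s)$ be the position of customer
$j$ at time $s$, equal to $1$ before arrival, and put
$$
Q(s)=\det\bigl[g_{k-j}\bigl(i_j(s),\,t_k-\max(s,s_j)\bigr)\bigr],\qquad s_1\le s\le t_1.
$$
For $s>s_j$, the time derivative of row $j$ is $-[g_{k-j+1}(i_j,t_k-s)]_k$. If customer
$j$ is in service, its jump cancels this term in the drift. Otherwise, either
$i_j=i_{j-1}$ and the derivative is minus row $j-1$, or $j=1$ has left and the derivative
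is zero. So $Q$ is a bounded martingale.

If customer 1 has not left at time $t_1$, the first column of $Q(t_1)$ vanishes. If it
has left, the first row is $(1,0,\dots,0)$, and $Q(t_1)$ is the same determinant for
customers $2,\dots,n$. Repeat the argument on $[t_1,t_2]$, and so on.
\end{proof}

\subsection*{An alternating sum that counts matchings}

Fix an integer $K\ge1$. For $n>K$, let $\mathcal M_n$ be the set of sequences
$(m_1,\dots,m_{n-1})$ of nonnegative integers such that the numbers $a_1=K-1$,
$a_{j+1}=a_j+m_j-1$ stay in $\{0,\dots,K-1\}$ and end with $a_n=0$. Note that $m_1\le1$.
Also $m_j\le K$, with equality exactly when $a_j=0$ and $a_{j+1}=K-1$. Define
\begin{equation}\label{Psi}
\Psi_n(\mu)=\sum_\theta\operatorname{sgn}\theta\prod_{j=1}^n\mu_{\theta(j)}^{\,n-j}
\sum_{m\in\mathcal M_n}\prod_{j=1}^{n-1}
\bigl(\mu_{\theta(1)}+\dots+\mu_{\theta(j)}\bigr)^{-1-m_j},
\end{equation}
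where $\theta$ runs over the permutations of $\{1,\dots,n\}$.

\begin{lemma}\label{l4}
For $r>K$, the function $\Psi_r$ does not vanish identically on the hyperplane
$\mu_1+\dots+\mu_r=0$.
\end{lemma}

\begin{proof}
The terms with $m_1=0$ cancel when $\theta(1)$ and $\theta(2)$ are exchanged. Some
sequence has $m_1=1$, for example $r-K$ ones followed by zeros. So it suffices to prove
the assertion with $\mathcal M_r$ replaced by an arbitrary nonempty finite set of
nonnegative sequences with $m_1=1$. We use induction on $r$.

For $r=2$ the sum is $1/\mu_1-1/\mu_2=2/\mu_1$. For $r\ge3$, evaluate it at
$(\mu_1-t,\mu_2,\dots,\mu_{r-1},t)$, where $\mu_1,\dots,\mu_{r-1}$ are generic with sum
zero, and let $t\to0$. Terms with $\theta(1)=r$ are $O(t^{r-3})$, and the other terms with
$\theta(r)\ne r$ are also bounded. Terms with $\theta(r)=r$ contain $(-t)^{-1-m_{r-1}}$.
The leading coefficient is thus $\pm\mu_1\cdots\mu_{r-1}$ times a sum of the same kind in
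$r-1$ variables, taken over the sequences with the largest last entry.
\end{proof}

The marked tokens in the next proof follow the classical reductions to numerical
partition problems \cite{GJ}. We split each token in two to remove the signs in
(\ref{Psi}).

\begin{lemma}\label{l5}
Given a bipartite graph, one can construct in polynomial time a number $n>K$ and vectors
$\alpha,w\in\mathbb Z^n$ with the following properties. Their entries are polynomially
bounded, each vector has sum zero, and the pairs $(\alpha_i,w_i)$ are distinct. With
$u=(1-n,1,\dots,1)$, the number of perfect matchings can be computed in polynomial time
from the rational function $\Psi_n(\alpha+\eta w+\delta u)^2$ of $\eta$ and $\delta$.
\end{lemma}

\begin{proof}
We may assume that both sides have vertices $1,\dots,T-1$, none of them isolated. By adding
isolated edges, we make the number of edges $q$ such that $q-1\ge2$ is a power of two. Put
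$d=\max(3,K)$, $r=2d$ and $n=rq$.

\emph{Tokens.} Create $q$ tokens of each of $d$ types. Each edge $(i,j)$ gives a token of
type 1 and value $-i-jT$. Each left vertex $i$ gives $\deg i$ tokens of type 2 and value
$i$; one of them is marked, and $T^2$ is added to its value. Each right vertex $j$ gives
$\deg j$ tokens of type 3 and value $jT$; one is marked, and $T^2$ is subtracted from its
value. Tokens of other types have value 0. The values sum to zero.

A set with one token of each type has sum zero exactly when its vertex tokens belong to the
ends of its edge and are both marked or both unmarked. In a partition into such sets, the
edges with marked tokens form a perfect matching. The number $\mathcal N$ of these
partitions is therefore the number of perfect matchings times
$(q!)^{d-3}\prod_v(\deg v-1)!$.

\emph{Items.} Let $\Theta=4T^2$. Replace the $i$th token of type $s$, of value $y$, by two
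consecutively numbered items of classes $2s-1$ and $2s$, with $w$-values $y+i\Theta^s$ and
$-i\Theta^s$. The $w$-values within a class are distinct. Call a set with one item of each
class and $w$-sum zero a \emph{group}. Reading the sum in base $\Theta$ shows that a group
consists of $d$ whole tokens whose values sum to zero. Thus there are $\mathcal N$
partitions into groups.

Choose $\bar\alpha\in\mathbb Z^r$ with sum zero such that $\Psi_r(\bar\alpha)\ne0$ and
$\sum e_s\bar\alpha_s\ne0$ for each nonconstant $e\in\{0,\dots,q\}^r$. By Lemma~\ref{l4},
this only requires avoiding the zeros of a nonzero polynomial of polynomial degree in $r-1$
variables. As $r$ is fixed, we find $\bar\alpha$ by searching a box of polynomial size. Its
entries are nonzero and distinct. Give each item of class $s$ the $\alpha$-value
$\bar\alpha_s$.

\emph{The limit.} Multiply $\Psi_n(\alpha+\eta w+\delta u)$ by $\delta^{(K+1)(q-1)}$. Let
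$\delta\to0$ with $\eta$ generic, and then let $\eta\to0$. The $j$th partial sum in
(\ref{Psi}) can vanish at $\delta=0$ only if $r$ divides $j$. It then equals $j\delta$, or
$(j-n)\delta$ if it includes item 1. A term survives exactly when $\theta$ lists $q$ groups
one after another and $m_j=K$ for $j=r,2r,\dots,(q-1)r$. The remaining entries of $m$ then
form $q$ arbitrary members of $\mathcal M_r$.

If every group is listed in order of class, $\theta$ is even, because it permutes pairs of
consecutive items. Summing over the orders within groups, and over $m$, thus gives
$\Psi_r(\bar\alpha)^q(\prod_s\bar\alpha_s)^{rq(q-1)/2}$. Now sum over the orders of the
groups, according to the number $l$ of groups after the one containing item 1. The limit is
$$
\mathcal N\cdot
\frac{\Psi_r(\bar\alpha)^q\,(\prod_s\bar\alpha_s)^{rq(q-1)/2}}{r^{(K+1)(q-1)}\,((q-1)!)^K}
\sum_{l=0}^{q-1}(-1)^{(K+1)l}\binom{q-1}{l}^{K+1}.
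$$
The interior binomial coefficients are even, so the last sum is $2$ modulo $4$. Hence the
limit is a known nonzero multiple of $\mathcal N$, and its square determines $\mathcal N$.
\end{proof}

\section{A Line with Four Slow Servers}\label{s4}

Fix the number $b\ge0$ of waiting places and the blocking rule. Put $c=b+1$ and $K=c+\beta$.
For $n>K$, let
$$
k_0=4n-2K-1,\qquad\nu=4nk_0+1,\qquad L=c(2k_0+5).
$$
The \emph{test line} consists, in this order, of two slow servers $\sA,\sB$, then $\nu$ fast
servers of rate $\mu_1$, then one fast server of each rate $\mu_2,\dots,\mu_n$, and finally
two slow servers $\sC,\sD$. The links $\sA\sB$ and $\sC\sD$ have capacity $c$. All other links
have capacity $L$, with total $L^*=(\nu+n)L$. The slow weights are
$(p_\sA,p_\sB,p_\sC,p_\sD)=(1,4,4,4)/13$. We write rest states as
$$
(a,X,a')=(x_\sA-x_\sB,\ x_\sB-x_\sC,\ x_\sC-x_\sD).
$$

The \emph{uniform line} is obtained by dividing every link of capacity $L$ into links of
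capacity $c$, using additional fast servers of rate $\Lambda$. All its buffers have $b$ places.

\begin{lemma}\label{l6}
For both lines, if all fast rates are at least 1, then $\phi$ is holomorphic and bounded by 2
in a disc $|\eps|\le4/P$, where $P$ is an integer polynomial in $n$. Consequently,
\begin{equation}\label{rem}
\Bigl|\phi(\eps)-\sum_{k<N}\phi_k\eps^k\Bigr|\le(P\eps)^N,\qquad0<\eps\le1/P,\quad N\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Use the maximum row sum norm. Each fast count lies between $x_\sC$ and $x_\sB$, so the number
of consecutive fast moves has a polynomial bound $H$, and $\|G\|\le2H$. In the contracted line,
a move of $\sA$ raises $3a+2X+a'$ by 3, and every other move lowers it by 1. In each nonempty
state one of $\sB,\sC,\sD$ is active, so the drift under $W$ is at most $-1/13$. The mean
hitting times of the empty state, and hence $\|Z\|$, are therefore polynomially bounded. Now use
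(\ref{R}), (\ref{exp}) and Cauchy's estimates.
\end{proof}

Put $\sigma=\mu_1+\dots+\mu_n$, $V=\prod_{i<j}(\mu_i-\mu_j)$ and
$\Xi=\mu_1^n/\prod_{i\ge2}(\mu_1-\mu_i)$. The following identity is the main step of the
reduction.

\begin{lemma}\label{l7}
For the test line, $\sigma^\nu\phi_{k_0}(\mu)$ has no pole along $\sigma=0$, and on that
hyperplane
\begin{equation}\label{res}
\sigma^\nu\phi_{k_0}=(-1)^n\kappa\,\Xi^{\nu-1}\,\Psi_n^2/V^2.
\end{equation}
Here $\kappa$ is a positive rational number, independent of $\mu$ and computable in time
polynomial in $n$.
\end{lemma}

\begin{proof}
By the \emph{order} of a rational function we mean the order of its pole along $\sigma=0$. The
only nonzero exit rate proportional to $\sigma$ is $\sigma$ itself.

Expand $(SR)^lS\Pi$ as a sum over words of $l+1$ letters from $\{\sA,\sB,\sC,\sD\}$, each
weighted by the product of its $p_s$. The contribution of a word, from a given rest state, has
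the following meaning. Apply the maps $T_s$ named by the letters, and let the fast servers run
for given times in the $l$ gaps between them. Take the law of the final $(a,X,a')$. In each gap
length, apply the transform $\psi\mapsto\int_0^\infty\eps e^{-\eps t}(\psi(t)-\psi(\infty))\,dt$.
A letter is \emph{effective} if it causes a move.

Only words with $l\le k$ contribute to $\Delta_k$. We show that for $k\le k_0$ every
contribution to $\Delta_k$ has order at most $4nk$, apart from certain \emph{critical} ones with
$l=k=k_0$. There are four cases, according to the initial value of $X$.

\medskip\noindent\emph{Case 1: $k_0+1<X<L^*-k_0-1$.}
By (\ref{rest}), each constraint that bounds $x_\sA$ or $x_\sB$ by a count outside this pair has
slack at least $k_0+1$. The same holds for the pair $\sC,\sD$. The final state does not depend on
the gap lengths, so the contribution is zero.

\medskip\noindent\emph{Case 2: $X\le k_0+1$.}
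The $X$ initial customers have passed all fast servers. At most $2k_0+2$ customers are ever between
$\sB$ and $\sC$. So the fast servers work as if their buffers were infinite, and the pair $\sA,\sB$
evolves on its own.

Fix a gap. Let $d$ be the largest number of later letters $\sC$ that could be effective, given the
current $a'$, with any supply of customers. The final state depends on the fast servers only through
the progress of the $d$ foremost customers between $\sB$ and $\sC$. These customers are not affected
by those behind them. We may therefore freeze all other customers during the gap, and do so in every
gap, without changing the contribution.

There is then no pole unless the exit rate $\sigma$ still occurs in some gap. This requires $n$
customers in service, so at least $n$ effective letters $\sB$, and hence $n-K$ letters $\sA$, precede
the gap. It also requires $d\ge n$, so at least $n$ letters $\sC$ and $n-K$ letters $\sD$ follow it.
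These are already $4n-2K=k_0+1$ letters. Hence $l=k=k_0$, there are no other letters, and $d=n$.
Initially $a=K$ and $a'=0$. Also $X=0$, since otherwise the foremost customer would not be at a fast
server. Finally, all letters must be able to take effect, which means that the word is
\begin{equation}\label{word}
\sB\sA^{m_1}\sB\cdots\sA^{m_{n-1}}\sB\ \ \sC\sD^{m'_{n-1}}\sC\cdots\sD^{m'_1}\sC,
\qquad m,m'\in\mathcal M_n.
\end{equation}
These words, started from $(K,0,0)$, are critical.

\medskip\noindent\emph{Case 3: $X\ge L^*-k_0-1$ and $\beta=0$.}
Vacant places move through the reversed line exactly as customers move through the original one. So
Case 2 applies after the change $(a,X,a')\mapsto(K-a',L^*-X,K-a)$ and the exchanges
$\sA\leftrightarrow\sD$, $\sB\leftrightarrow\sC$. The images of the words (\ref{word}), started from
$(K,L^*,0)$, are also critical.

\medskip\noindent\emph{Case 4: $X\ge L^*-k_0-1$ and $\beta=1$.}
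This case is the reason for repeating the rate $\mu_1$. Put $y_i=x_i+c_1+\dots+c_{i-1}$. The constraints
become $y_i\le y_j+1$ for $i<j$, and $y_{i+1}\le y_i+c_i$. Each fast server has $y_i\le Y+1$, where
$Y=\min(y_\sC,y_\sD)$. Equality holds initially, because $Y\le y_\sB+k_0+1$. The word raises $Y$ by at
most $l+1$. Hence each fast server moves at most $l+1$ times, and by the choice of $L$ none runs out of
customers. A fast server $i$ is thus active exactly when $y_i\le y_j$ for all $j>i$.

If one of the $\nu$ servers of rate $\mu_1$ is active, so is each of them that minimizes $y_i$ among these
$\nu$. In a state with exit rate $\sigma$ exactly one is active. It is then the unique minimizer, and its
move raises the minimum. This can happen at most $l+1$ times. So a trajectory makes at most $n(l+1)$ fast
moves from states with exit rate $\sigma$.

Write $R=\eps(\eps I-F)^{-1}-\Pi$ and expand the resolvent over paths. Each term has at most
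$n(l+1)+l\le3nk$ factors $(\eps+\sigma)^{-1}$. Its coefficient of $\eps^k$ has order at most $4nk$.

\medskip\noindent\emph{The critical contributions.}
By (\ref{exp}), $\phi_{k_0}$ is the sum of $v_0\Delta_{k_1}Z\cdots\Delta_{k_j}Zf$ over
$k_1+\dots+k_j=k_0$. Up to terms of order at most $4nk_0<\nu$, it equals the critical part of
$v_0\Delta_{k_0}h$, where $h=Zf$.

For a word (\ref{word}), let $s_1,\dots,s_n$ and $t_1,\dots,t_n$ be the times of the letters $\sB$ and
$\sC$. Compare the true run with the run in which the $n$th customer is frozen throughout. The latter
contributes no pole. The final states differ only if all $n$ letters $\sC$ are effective, and they are then
$(0,0,K)$ and $(0,1,K-1)$. This event has the probability $\Phi$ of Lemma~\ref{l3}. As there are $k_0$ gaps,
we need only the first order in $\eps$ of each transform. It sends $t^je^{-\rho t}$ to $j!/\rho^{j+1}$ for
$\rho>0$, and discards the terms with $\rho=0$.

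By partial fractions, $g_d(t)$ is a polynomial plus $-\sum_i\chi_i(-\mu_i)^de^{-\mu_it}$, up to terms
$t^je^{-\mu_1t}$ with $j<\nu-1$. Here, with $\omega_i=\prod_{j\ne i}\mu_j/(\mu_j-\mu_i)$,
$$
\chi_1=\omega_1\frac{(\mu_1t)^{\nu-1}}{(\nu-1)!},\qquad
\chi_i=\omega_i\Bigl(\frac{\mu_1}{\mu_1-\mu_i}\Bigr)^{\nu-1}\quad(i\ge2).
$$
No coefficient has a pole along $\sigma=0$. In a term of the determinant, a gap has a nonzero exponent
proportional to $\sigma$ only if the $n$ factors use the $n$ different exponentials and all span that gap.
The gap must then be the middle one, of length $t=t_1-s_n$. Order $\nu$ arises only from the highest power
$t^{\nu-1}$. By multiplicativity of determinants, the relevant part of $\Phi$ is
\begin{equation}\label{top}
(-1)^n\,\Xi^{\nu-1}\frac{t^{\nu-1}}{(\nu-1)!}\prod_i\omega_i\cdot
\det\bigl[\mu_i^{-j}e^{\mu_is_j}\bigr]\det\bigl[\mu_i^ke^{-\mu_it_k}\bigr].
\end{equation}

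Take the factor $e^{\sigma s_n}$ out of the first determinant and $e^{-\sigma t_1}$ out of the second. The
middle gap then gives $\sigma^{-\nu}$. In the term $\theta$ of the first determinant, each of the $1+m_j$ gaps
between $s_j$ and $s_{j+1}$ has exponent $\mu_{\theta(1)}+\dots+\mu_{\theta(j)}$. Integration and summation
over $m$ give $\Psi_n/\prod_i\mu_i^n$. After its columns are reversed, the second determinant likewise gives
$(-1)^{n(n-1)/2}\Psi_n\prod_i\mu_i$. Since
$$
\prod_i\omega_i=(-1)^{n(n-1)/2}V^{-2}\prod_i\mu_i^{n-1},
$$
the total is $(-1)^n\Xi^{\nu-1}\Psi_n^2V^{-2}\sigma^{-\nu}$. Case 3 gives the same function, because $\Phi$ does
not depend on the order of the servers. This proves (\ref{res}) with
\begin{align*}
\kappa=(p_\sA p_\sD)^{n-K}(p_\sB p_\sC)^n\Bigl\{&v_0(K,0,0)\bigl[h(0,0,K)-h(0,1,K-1)\bigr]\\
&+v_0(K,L^*,0)\bigl[h(0,L^*,K)-h(1,L^*-1,K)\bigr]\Bigr\},
\end{align*}
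where the second summand is omitted if $\beta=1$. The contracted line has polynomially many states, so $\kappa$
is computable in polynomial time.

\medskip\noindent\emph{Positivity of $\kappa$.}
The chain $W$ is aperiodic. Hence a difference of values of $h$ is the limiting difference between the expected
numbers of future departures. In each bracket, the first state is obtained from the second by one move of $\sC$
or $\sB$. Drive both copies by the same letters. By Lemma~\ref{l1}(b) the first never falls behind, so both
brackets are nonnegative.

For the first bracket, apply $\sD$ $K$ times, and then apply $\sA$ and $\sB$ until neither is active in either
copy. The first copy is now ahead by exactly one in all four counts, and remains so forever. This has positive
probability, so the first bracket is positive.
\end{proof}

\section{Complexity of Evaluating the Mean Cycle Time}\label{s5}

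For fixed $b$ and a fixed blocking rule, let \textsc{Cycle} be the following problem. The input consists of
positive integers $\lambda_1,\dots,\lambda_M$ and $\ell$, written in unary, with $M\ge2$. The output is a rational
number within $2^{-\ell}$ of the mean cycle time of the line with these rates and $b$ places in every buffer.

For the upper bound we need to know that every line forgets its initial state in polynomial time. As in \cite{Smd},
which treats the homogeneous TASEP, we force optimal paths to meet by excluding two disjoint heavy paths. A rescaling
of the weights, in the spirit of \cite{SS}, replaces the exact estimates available in that case.

\begin{lemma}\label{l8}
Let $1\le\lambda_i\le\bar\lambda$ for all $i$, and put $w=(b+1)M+1$ and $h=2^{18}w^5\bar\lambda^2$, with $\bar\lambda$
an integer. Then $\xi_k=D_M(k)-D_M(k-1)$ satisfies
$$
|\E\xi_k-\gamma|\le6w^2(7/8)^{\lfloor(k-1)/h\rfloor/2}.
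$$
\end{lemma}

\begin{proof}
Regard every waiting place as a server with zero service times, and renumber the servers. All capacities become 1, and
(\ref{com}) and (\ref{man}) reduce to
$$
D_i(k)=\max(D_{i-1}(k),D_{i+1}(k-1))+\tau_{ik},\qquad
D_i(k)=\max(D_{i-1}(k)+\tau_{ik},D_{i+1}(k-1)),
$$
where in the second case we now put $D_0(k)=D_1(k-1)$. Thus $D_i(k)$ is the largest weight of a path to $(i,k)$ in a strip
of at most $w$ columns. Each arc changes $i$ by $\pm1$ and raises the \emph{level} $i+2k$ by one. The weight $\tau_{ik}$ can
be collected only on entering $(i,k)$.

Consider a slab of $2h$ levels. Let $Y$ be the largest weight of a path crossing it, and let $y$ be the median of $Y$, whose
law is continuous. One path collects all $h$ service times of the first server, so $y\ge h/(2\bar\lambda)$ by Chebyshev's
inequality. Put $\delta=1/(8\sqrt{wh})$. Multiplying the at most $wh$ exponential weights by $1+\delta$ has relative entropy
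at most $wh\delta^2/2$. By Pinsker's inequality it changes their law by at most $1/16$ in total variation. Hence
$\Prob(Y\ge(1+\delta)y)\ge7/16$.

Let $Y'$ be the total weight in the first $w$ and the last $w$ levels of the slab. Then
$\Prob(Y'>\delta y)\le2w^2/(\delta y)\le1/16$. Any crossing can be rerouted to prescribed endpoints at a loss of at most $Y'$.
So, with probability at least $3/8$, the best crossing between the leftmost endpoints and the best crossing between the
rightmost endpoints both weigh at least $y$.

The van den Berg--Kesten inequality \cite{BK}, which holds for arbitrary independent variables \cite{AGH}, bounds the
probability that two events occur on disjoint sets of variables by the product of their probabilities. Two vertex-disjoint
crossings of weight at least $y$ therefore exist with probability at most $1/4$. Thus, with probability at least $1/8$, the two
extreme optimal crossings share a vertex. Any optimal crossing that misses this vertex meets one of the two both before and
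after its level, and can be rerouted through it without loss. All differences of departure epochs beyond the slab are then
independent of the weights before it.

Couple $\xi_k$ and $\xi_{k'}$, $k'>k$, by shifting the customer index. They share $\lfloor(k-1)/h\rfloor$ independent slabs, and
they agree if any of these has the above property. Each lies between zero and the total weight of its last $w+2$ levels, so its
$L^2$ norm is at most $3w^2$. The Cauchy--Schwarz inequality gives the stated bound for $|\E\xi_k-\E\xi_{k'}|$. Finally, $\gamma$
is the Ces\`aro limit of $\E\xi_{k'}$.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{t9}
For every fixed $b\ge0$, and for either blocking rule, \textsc{Cycle} is \#P-hard under polynomial-time Turing reductions. It can
be solved in polynomial time with a \#P oracle.
\end{theorem}

\begin{proof}
For the second assertion, Lemma~\ref{l8} shows that it suffices to compute $\E D_M(k)$ for polynomially bounded $k$. This is the
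mean time that the chain of counts, with each count stopped at $k$, takes to reach $(k,\dots,k)$. It is a sum, over sequences of
$Mk$ moves, of the probability of the sequence times the sum of its mean holding times. After multiplication by
$((\sum_i\lambda_i)!)^{Mk+1}$, each summand is a nonnegative integer computable in polynomial time. Such a sum is a \#P function.

For hardness, suppose that we have an oracle for \textsc{Cycle}. Given a bipartite graph, take $n,\alpha,w,u$ from Lemma~\ref{l5},
and put
\begin{equation}\label{fam}
\mu_i=\alpha_i+\eta w_i+\delta u_i+z.
\end{equation}
Then $\sigma=nz$. Write $k=k_0$, and let $\phi^\Lambda$ denote the function $\phi$ of the uniform line.

\medskip\noindent\emph{Step 1: approximating the coefficient.}
Let the fast rates be polynomially bounded positive integers. For $N>k$, take the nodes $\eps_j=j/(22PN)$, $j=1,\dots,N$. At each
node, a change of time unit turns all rates into polynomially bounded integers. The oracle thus gives $\phi^\Lambda(\eps_j)$ to
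within $22^{-N}$. By (\ref{rem}), we know the Taylor polynomial of degree $N-1$ at each node to within $2\cdot22^{-N}$.

The absolute values of all coefficients of the Lagrange basis polynomials for the nodes $j/N$ sum to at most
$(4N)^{N-1}/(N-1)!\le11^N$. Interpolation therefore gives $\phi_k^\Lambda$ with error at most $2^{1-N}(22P)^k$. So any polynomial
number of its digits can be found in polynomial time.

\medskip\noindent\emph{Step 2: recovering the rational function.}
Under (\ref{fam}), each nonzero exit rate is an affine form in $\eta,\delta,z,\Lambda$ with polynomially bounded integer
coefficients. Those of $z$ and $\Lambda$ are nonnegative and not both zero. There are polynomially many such forms. Let $U$ be their
product, and let $H$ be as in the proof of Lemma~\ref{l6}. The entries of $U^{H+1}G$ are integer polynomials of polynomial degree.

By (\ref{exp}), $\phi_k^\Lambda$ is a homogeneous polynomial of degree $k$ in the entries of $G$. Its coefficients have a common
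denominator $Q$ with polynomially many digits, obtained from the denominators of $p_s$, $v_0$ and $Z$. Hence
$QU^{k(H+1)}\phi_k^\Lambda$ is an integer polynomial of polynomial degree in four variables. Take an integer grid of polynomial size
that determines it, with $z$ and $\Lambda$ large enough for all rates to be positive. Step 1 and rounding give its exact values on the
grid, and interpolation gives the polynomial.

\medskip\noindent\emph{Step 3: passing to the test line.}
Apply the last assertion of Lemma~\ref{l2}, counting only the servers of rate $\Lambda$ as fast. It shows that
$\phi^\Lambda(\eps)\to\phi(\eps)$ as $\Lambda\to\infty$, for $\eps>0$ and $\mu_i\ge1$. By Lemma~\ref{l6} and Vitali's theorem,
$\phi_k^\Lambda\to\phi_k$. Taking leading coefficients in $\Lambda$, we obtain $\phi_k$ as an explicit rational function of
$\eta,\delta,z$.

\medskip\noindent\emph{Step 4: counting the matchings.}
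An exit rate of the test line has the form $e\mu_1+\sum_{i\in I}\mu_i$, where $e\ge0$ is an integer and $I\subseteq\{2,\dots,n\}$. Its
coefficient of $\delta$ is $|I|-e(n-1)$, which vanishes only for the exit rates $0$ and $\sigma$. Also, no difference $\mu_i-\mu_j$
vanishes identically at $z=0$. So (\ref{res}) may be restricted to the family (\ref{fam}) with $z=0$. From $(nz)^\nu\phi_k$ at $z=0$ we
obtain $\Psi_n(\alpha+\eta w+\delta u)^2$, and Lemma~\ref{l5} gives the number of perfect matchings.
\end{proof}

\begin{corollary}
With the same input conventions, Theorem~\ref{t9} holds for the throughput, and in particular for the stationary current of the open
TASEP with site-dependent rates. It is also \#P-hard to decide whether $\gamma$ exceeds a rational number given in binary.
\end{corollary}

\begin{proof}
Since $1/\lambda_1\le\gamma\le M$, digits of $\gamma$ and of $J$ can be obtained from each other. The TASEP on $M-1$ sites is the case
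$b=\beta=0$. The last assertion follows by binary search.
\end{proof}

\section{Tandem Queues with Infinite Buffers}\label{s6}

With infinite buffers, the mean cycle time has the simple form found in \cite{KN}. For exponential servers with rates $\mu_i$ and Poisson
arrivals of rate $\lambda<\min_i\mu_i$, the mean sojourn time is also simple: it is $\sum_i1/(\mu_i-\lambda)$. One extra phase in the
interarrival time makes it hard.

\begin{theorem}\label{t11}
Consider a stable series of exponential first-come first-served queues with infinite buffers and independent two-phase Erlang interarrival
times. Given the phase rate, the service rates and $\ell$ as integers in unary, it is \#P-hard under polynomial-time Turing reductions to
compute the stationary mean sojourn time to within $2^{-\ell}$.
\end{theorem}

\begin{proof}
The arrivals are the output of a pair $\sA,\sB$ with $K=1$ and both rates equal to $\eps/2$. Let the fast servers have rates
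$\mu_1,\dots,\mu_n\ge1$. Define $F,S,\Pi,G,R$ as before. Let $X$ be the number of customers at the fast servers, and now put
$\phi(\eps)=\pi X$. By Little's law, $\phi$ is $\eps/4$ times the mean sojourn time. The law $v=\pi\Pi$ is uniform on the two empty states
$a=0,1$.

Suppose that $\eps\le1/(6n)$. The queue lengths are dominated by those under Poisson arrivals of rate $\eps$, so
$\pi e^X\le(1-e\eps)^{-n}\le2$. The second identity in (\ref{pi}) therefore holds on functions of polynomial growth. Iterating it gives
$$
\phi(\eps)=\sum_{k<N}\eps^k\,v((S-I)G)^kX+\eps^N\pi((S-I)G)^NX.
$$
The fast servers empty in mean time at most $nX$. By induction, $|((S-I)G)^NX|\le(4n)^N(X+N)^{N+1}$. The remainder is thus at most
$2(N+1)!\,(4en\eps)^N$, and (\ref{rem}) holds with $P=22n(N+1)$. The coefficient $\phi_k$ involves only states with at most $k$ customers, so
we may take $H=nk$. Steps 1 and 2 above now recover $\phi_k$ on the family (\ref{fam}), for $k=2n-1$.

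As in Lemma~\ref{l2}, $\phi$ has the formal expansion $\sum_lv(SR)^lX$. The exit rate $\sigma$ requires $n$ arrivals. At order $2n-1$ it
occurs only after the word $(\sB\sA)^{n-1}\sB$, started from $a=1$, which has total weight $2^{-2n}$. The first $n-1$ customers contribute no
pole. The last one is still present with probability $1-\Phi$, where $t_1=\dots=t_n$ is the end of the final gap. In (\ref{top}), with $\nu=1$,
the second determinant becomes $\pm e^{-\sigma t_1}V\prod_i\mu_i$. Hence
$$
\sigma\phi_{2n-1}=\pm2^{-2n}\Psi_n/V\qquad\text{on }\sigma=0.
$$
Squaring this identity and arguing as in Step 4 completes the proof.
\end{proof}

\section{Concluding Remarks}\label{s7}

The hardness results concern exact or high-precision evaluation. By Lemma~\ref{l8}, averaging independent copies of $\xi_k$ estimates $\gamma$ to
within $\eps$, with high probability, in time polynomial in the unary input and $1/\eps$. Theorem~\ref{t9} shows that $1/\eps$ cannot be replaced
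by $\log(1/\eps)$ unless the permanent has a randomized polynomial-time algorithm.

The reduction uses an unbounded number of servers and of different rates. It leaves open the complexity for lines with only two different rates,
and says nothing against a formula for identical servers under manufacturing blocking. For the sojourn time in Theorem~\ref{t11} we have proved
hardness only, and no matching upper bound.

\end{document}
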